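# Learning Ordered Binary Decision Diagrams with Conjunctive Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the canonical languages ROBDD[∧<sub>î</sub>] of Lai, Liu and Yin can be learned from queries when the variable order is known. We show that: a) for every $0\le i\le\infty$, the canonical diagram is exactly learnable in deterministic polytime from clausal entailment and equivalence queries, with hypotheses in the language itself; b) for every $i\ge1$, membership and implicant queries cannot replace clausal entailment, provided that pseudorandom functions exist in NC¹; and c) under any known product distribution, membership queries alone suffice for approximate learning in polytime, with circuits as hypotheses. The first result also gives a deterministic algorithm that compiles any decision-DNNF into ROBDD[∧<sub>î</sub>], over any given order, in time polynomial in the input and output.

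## 1 Introduction

Canonical forms in knowledge compilation often come with learning algorithms. A vertex of a Reduced Ordered Binary Decision Diagram (ROBDD) is a subfunction, and a learner can distinguish subfunctions by evaluating them on common inputs. In this way, ROBDDs over a known order are learnable from membership and equivalence queries (Angluin 1987; Gavaldà and Guijarro 1995). The same was recently shown for tree decision diagrams over a known vtree (Capelli et al. 2026).

Lai, Liu and Yin (2014) obtained canonicity in another way. They added conjunction vertices to ROBDD and required every decomposition to be as fine as a bound $i$ permits. The resulting hierarchy ROBDD[∧<sub>î</sub>] starts from ROBDD at $i=0$ and gains exponentially in succinctness at each level. Its vertices are *factors* of subfunctions. There may be exponentially many subfunctions, and the partition of the variables into factors changes from branch to branch. Moreover, a learner observes a factor only in conjunction with unknown others, any of which may reject the chosen input. Does this kind of canonicity still permit learning?

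Table 1 gives the answer. Under a cryptographic assumption, learning from membership and equivalence queries fails already at $i=1$. The entire hierarchy becomes learnable once we may ask clausal entailment, a basic query that these diagrams support. The idea is to use prime implicates as tests, because whether a clause is a prime implicate of one factor does not depend on the factors beside it. Under product distributions, we achieve a similar isolation of factors with membership queries, by learning a sampler for the models of the target.

| Task | Queries | $i=0$ | $i\ge1$ |
|---|---|---|---|
| exact | CE, EQ | √ | √ (Prop. 1) |
| exact, monotone target | MQ, EQ | √ | √ (Prop. 2) |
| exact | MQ, IM, EQ | √ | ∘ (Prop. 4) |
| approximate, arbitrary distribution | MQ, examples | √ | ∘ (Prop. 4) |
| approximate, product distribution | MQ | √ | √ (Prop. 5) |

*Table 1: Learnability over a known order. Here √ means "in polytime" and ∘ means "not in polytime if NC¹ contains pseudorandom functions". The column $i=0$ was known.*

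## 2 Basic Concepts

Fix an order $x_1\prec\dots\prec x_n$ and a bound $0\le i\le\infty$. For a function $g$, $Vars(g)$ is the set of variables on which it depends, and $PI(g)$ is its set of prime implicates. For a clause or a set of clauses, $Vars$ denotes the variables that occur in it. A *∧ᵢ-decomposition* writes $g$ as a conjunction of nonconstant functions on disjoint variable sets, at most one of which has more than $i$ variables.

**Definition 1 (diagrams).** A BDD[∧] is a rooted acyclic graph with three kinds of vertices:

- leaves $\bot$ and $\top$;
- decision vertices $\langle x,lo,hi\rangle$, representing $(\neg x\wedge lo)\vee(x\wedge hi)$;
- ∧-vertices, representing the conjunction of children whose subgraphs share no variable.

It is a *decision-DNNF* if no path tests a variable twice. It is an OBDD[∧ᵢ] if every path tests variables in increasing order and every ∧-vertex has at most one child with more than $i$ variables. An ROBDD[∧<sub>î</sub>] is an OBDD[∧ᵢ] with no duplicate vertices and no decision vertex with equal children, in which every ∧-vertex is the finest ∧ᵢ-decomposition of its function and no decision vertex has a ∧ᵢ-decomposition with two or more members.

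We read a conjunction of no vertices as $\top$, and a conjunction of one vertex as that vertex. We use three results of Lai, Liu and Yin (2014):

- Every function has exactly one ROBDD[∧<sub>î</sub>].
- Their algorithm DECOMPOSE converts any OBDD[∧ᵢ] into this form in polytime.
- The form supports conditioning in polytime.

**Definition 2 (queries).** Let $f$ be the target. A *membership query* (MQ) asks for $f(w)$. A *clausal entailment query* (CE) asks whether $f$ entails a given clause. An *implicant query* (IM) asks whether a given term entails $f$. An *equivalence query* (EQ) presents a hypothesis and receives either "yes" or an arbitrary assignment on which the hypothesis differs from $f$.

Hereafter $N$ is the number of decision vertices in the ROBDD[∧<sub>î</sub>] of $f$. A *prefix* is a string $a\in\{0,1\}^k$, read as an assignment to $x_1,\dots,x_k$, and $\lambda$ is the empty prefix. We write $f_a$ for $f$ conditioned on $a$. The prefix is *live* if $f_a$ is satisfiable and *dead* otherwise. Its *next variable* is $x_{k+1}$.

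## 3 Factors and Blocks

Call two clauses adjacent if they share a variable. This divides any clause set $S$ into connected *components*. The *parts* of $S$ are its components with at most $i$ variables, together with the union of all its other components, if there are any.

For satisfiable $g$, the conjunctions of the components of $PI(g)$ are the *factors* of $g$, and the conjunctions of its parts are the *blocks* of $g$. If $g_1,g_2$ are satisfiable and share no variable, then $PI(g_1\wedge g_2)=PI(g_1)\cup PI(g_2)$. Hence the factors form the finest decomposition of $g$, and the blocks form its finest ∧ᵢ-decomposition. The prime implicates of a factor or block are exactly the clauses used to define it.

Let $\mathcal F$ be the set of all factors of the functions $f_a$ with $a$ live.

**Observation 1.** *The functions $f_a$ with $a$ live have at most $N$ distinct blocks altogether, and $|\mathcal F|\le N$.*

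*Proof.* Consider a satisfiable vertex of the canonical diagram. It is $\top$ and has no blocks, or it is a decision vertex and is its own only block, or it is an ∧-vertex whose children are its blocks. In the last case the children are decision vertices, since a block has no further ∧ᵢ-decomposition.

We show by induction that every block of $f_a$ is a decision vertex. For $\lambda$, apply the preceding remark to the root. Let $ab$ be live and let $x$ be the next variable of $a$. If $f_a$ does not depend on $x$, nothing changes. Otherwise $x$ is the least variable of a block $g$, and thus labels its vertex. The blocks of $f_{ab}$ are the other blocks of $f_a$ and the blocks of the child $g|_{x=b}$. Indeed, either $g$ has at most $i$ variables, or all the other blocks do. This proves the first claim.

Now let $g$ be a factor of $f_a$ with least variable $x_j$. Extend $a$ to a live prefix of length $j-1$. Then $g$ is still a factor, and it is the factor containing the least variable of some block. So each member of $\mathcal F$ is determined by one of at most $N$ blocks. ∎

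## 4 Exact Learning

**Proposition 1.** *For every $i$, a deterministic algorithm that knows the variable order finds the ROBDD[∧<sub>î</sub>] of $f$ from CE and EQ queries in time polynomial in $n$ and $N$, uniformly in $i$. It asks at most $2nN+1$ equivalence queries, and each hypothesis is an ROBDD[∧<sub>î</sub>].*

We first define a measure of progress, then identify local failures that yield progress, and finally show that every counterexample exposes such a failure.

### 4.1 Tests and Witnesses

A CE query to $f_a$ is a CE query to $f$ with the negation of $a$ added to the clause. Thus one query decides liveness, and $n+1$ queries decide whether a clause belongs to $PI(f_a)$. An entailed clause can be shrunk to a prime implicate with $n$ queries.

The learner keeps a set $T$ of nonempty clauses, called *tests*, which includes all $2n$ unit clauses. For live $a$, put
$$\sigma(a)=T\cap PI(f_a).$$
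For an unassigned variable $y$, let $K(a,y)$ be the component of $\sigma(a)$ that mentions $y$, or $\emptyset$ if there is none. The *class* of $y$ is $[y]_a=\{y\}\cup Vars(K(a,y))$. The classes of $a$ partition its unassigned variables.

For $g\in\mathcal F\cup\{\top\}$, define $K(g,y)$ and the classes of $g$ in the same way from $T\cap PI(g)$. The essential fact is that
$$K(a,y)=K(g,y), \tag{1}$$
where $g$ is the factor of $f_a$ containing $y$, or $\top$ if there is none.

**Definition 3 (witness).** Let $a$ be live. A clause $E\in PI(f_a)$ is a *merging witness* if it meets two classes of $a$. It is a *splitting witness* if there are a live prefix $a'$ and a variable $x$, unassigned by both prefixes, such that
$$K(a,x)=K(a',x),\qquad Vars(E)\subseteq[x]_a,\qquad E\notin PI(f_{a'}).$$

**Observation 2.** *Witnesses can be added to $T$ at most $2nN$ times.*

*Proof.* Let $c(g)$ be the number of classes of $g$ inside $Vars(g)$, and put
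$$\Phi=\sum_{g\in\mathcal F}\bigl(|Vars(g)|-c(g)\bigr)+\sum_y\bigl|\{K(g,y):g\in\mathcal F\cup\{\top\}\}\bigr|.$$
By Observation 1, the first sum lies between $0$ and $nN$, and the second between $n$ and $n(N+1)$.

No term decreases when $T$ grows. In the first sum, classes can only merge. In the second, the new $K(g,y)$ determines the old one: delete the new tests and take the component of $y$.

A merging witness is a prime implicate of some factor $g$, so it decreases $c(g)$. A splitting witness enters $K(a,x)$ and does not enter $K(a',x)$. By (1), it increases the term for $x$ in the second sum. ∎

In the next definition and the two observations after it, $a$ is live, $x$ is its next variable, and $\ell$ is the literal falsified by $x=b$. Since $T$ contains the unit clauses,
$$ab\text{ is dead}\iff \ell\in K(a,x). \tag{2}$$

**Definition 4 (stability and agreement).** If $ab$ is live, the step $(a,b)$ is *stable* when:

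- (S1) every class of $ab$ lies inside a class of $a$; and
- (S2) $K(ab,y)=K(a,y)$ for every unassigned $y\notin[x]_a$.

Suppose that $|a'|=|a|$, that $K(a',x)=K(a,x)$, and that $(a,b)$ and $(a',b)$ are stable. Then $a$ and $a'$ *agree on $b$* if $K(ab,y)=K(a'b,y)$ for all $y\in[x]_a\setminus\{x\}$.

**Observation 3.** *From a failure of stability or agreement, a witness can be found in time polynomial in $n$ and $|T|$.*

*Proof.* For a clause $C$ over the variables after $x$, we have $f_{ab}\models C$ iff $f_a\models C\vee\ell$. Therefore every $C\in PI(f_{ab})$ has a *lift* in $PI(f_a)$: the lift is $C$ if $f_a\models C$, and $C\vee\ell$ otherwise.

If (S1) fails, some clause of $\sigma(ab)$ meets two classes of $a$. Its lift is a merging witness.

Suppose that (S1) holds and (S2) fails at $y$. Put $Y=[y]_a$, so $x\notin Y$. Every clause of $\sigma(a)$ or $\sigma(ab)$ that meets $Y$ lies inside $Y$. Hence some test $C$ over $Y$ belongs to exactly one of $PI(f_a)$ and $PI(f_{ab})$.

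- If $C\in PI(f_{ab})$, its lift is $C\vee\ell$.
- If $C\in PI(f_a)$, then $f_{ab}\models C$, and we shrink $C$ to some $C'\in PI(f_{ab})$. This subclause is proper, and it is nonempty because $ab$ is live. Since $C$ is prime for $f_a$, the lift of $C'$ is $C'\vee\ell$.

In both cases the lift meets $Y$ and $[x]_a$, so it is a merging witness.

Finally, suppose that agreement fails. By (S1) for both steps, some test $C$ over $[x]_a\setminus\{x\}$ belongs to exactly one of $PI(f_{ab})$ and $PI(f_{a'b})$. Then some clause $C'$, either $C$ itself or $C$ minus one literal, is entailed by exactly one of these two functions. Exchanging $a$ and $a'$ if necessary, we have $f_a\models C'\vee\ell$ and $f_{a'}\not\models C'\vee\ell$. Shrink $C'\vee\ell$ to a prime implicate $E$ of $f_a$. Then $Vars(E)\subseteq[x]_a$ and $f_{a'}\not\models E$, so $E$ is a splitting witness. ∎

The vertices of our hypotheses will be parts of the sets $\sigma(a)$. If $x$ occurs in the part $B$ of $\sigma(a)$, let $Next(a,b)$ be the set of parts of
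$$\bigl(B\setminus K(a,x)\bigr)\ \cup\bigcup_{y\in[x]_a\setminus\{x\}}K(ab,y). \tag{3}$$

**Observation 4.** *Let $(a,b)$ be stable. If $x$ occurs in no part of $\sigma(a)$, then $\sigma(ab)=\sigma(a)$. If $x$ occurs in the part $B$, then the parts of $\sigma(ab)$ are the other parts of $\sigma(a)$ and the members of $Next(a,b)$. These members use only variables in $Vars(B)\setminus\{x\}$. If $B$ is also a part of $\sigma(a')$, and $a,a'$ agree on $b$, then $Next(a,b)=Next(a',b)$.*

*Proof.* By stability, passing from $\sigma(a)$ to $\sigma(ab)$ replaces $K(a,x)$ by components inside $[x]_a\setminus\{x\}$ and changes nothing else. If $B$ has at most $i$ variables, so do all the new components. Otherwise, every component of $\sigma(ab)$ with more than $i$ variables lies in (3). In either case the parts are as stated. For the last claim, $K(a,x)$ is determined by $B$, and agreement determines the rest of (3). ∎

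### 4.2 The Learner

The learner is given in Algorithm 1. Whenever a check fails, it adds the witness of Observation 3 to $T$ and starts a new round.

```text
Algorithm 1: LEARN

if f entails the empty clause, return ⊥
T ← all unit clauses
in each round:
    discard all stored vertices
    H ← ∧ { BUILD(λ, B) : B is a part of σ(λ) }
    ask EQ on DECOMPOSE(H); if the answer is yes, return that diagram
    call TRACE on the counterexample

BUILD(a, B):                         // B is a part of σ(a)
    if v_B is stored, return it
    x ← the least variable of B
    while x is not the next variable of a:
        choose b with ab live; check that (a,b) is stable; a ← ab
    rep(B) ← a
    for b = 0, 1:
        if ab is dead: c_b ← ⊥
        else: check that (a,b) is stable
              c_b ← ∧ { BUILD(ab, B') : B' ∈ Next(a,b) }
    store and return v_B ← ⟨x, c_0, c_1⟩

TRACE(w):
    for k = 0, ..., n−1, with a = w_1...w_k and b = w_{k+1}:
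        if ab is dead, stop
        check that (a,b) is stable
        if x_{k+1} occurs in a part B of σ(a):
            check that a and rep(B) agree on b
```

*Proof of Proposition 1.*

**The hypothesis is legal.** By Observation 4, $B$ remains a part throughout the while loop, and recursive calls use subsets of $Vars(B)\setminus\{x\}$. So the recursion terminates, the diagram is ordered, and $v_B$ mentions only variables of $B$. The parts of a clause set have disjoint variables, and at most one has more than $i$. Thus $H$ is an OBDD[∧ᵢ].

**The hypothesis is small.** Every part of $\sigma(a)$ is a part of $T\cap PI(g)$ for a single block $g$ of $f_a$. A component with at most $i$ variables lies in one factor, and all larger components lie in the one block with more than $i$ variables. Each block yields at most $n$ parts. By Observation 1, a round builds at most $nN$ decision vertices.

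**Every counterexample yields a witness.** Suppose that no check fails in TRACE($w$). We claim that, at each live prefix $a$ of $w$, every part of $\sigma(a)$ has been built and
$$H|_a\equiv\bigwedge\{v_B:B\text{ is a part of }\sigma(a)\}. \tag{4}$$
This holds at $\lambda$. Let $x$ be the next variable of $a$ and let $b$ be the next bit of $w$.

If $x$ occurs in no part, then $ab$ is live by (2), and Observation 4 preserves (4).

Otherwise $x$ is the least variable of a part $B$. The prefix $r=rep(B)$ has the same length as $a$ and has $B$ as a part, so $K(r,x)=K(a,x)$. By (2), $ab$ is dead iff $rb$ is dead. If both are dead, the $b$-child of $v_B$ is $\bot$, and $H(w)=0=f(w)$. If both are live, both steps have been checked for stability, and they agree. Then $Next(a,b)=Next(r,b)$, which preserves (4).

If $w$ itself is live, then $\sigma(w)=\emptyset$, and (4) gives $H(w)=1=f(w)$. So in every case $H(w)=f(w)$, contrary to the choice of $w$.

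**Running time.** Every round except the last adds a witness. By Observation 2 there are at most $2nN+1$ rounds, and $|T|\le2n(N+1)$. Each round computes $\sigma$ for $O(n^2(N+1))$ prefixes and calls DECOMPOSE at most once. The total time is polynomial, and the output is the canonical diagram of $f$. ∎

A monotone function entails a clause iff it rejects the largest assignment falsifying that clause. So for monotone targets, a CE query is a single MQ. Therefore:

**Proposition 2.** *For monotone targets, Proposition 1 holds with MQ in place of CE.*

### 4.3 Compiling Decision-DNNF

**Proposition 3.** *Given a decision-DNNF $\Sigma$, a variable order and a bound $i$, the equivalent ROBDD[∧<sub>î</sub>] can be computed deterministically in time polynomial in $n$, $|\Sigma|$ and the size of the output.*

*Proof.* Decision-DNNF supports CE in polytime (Darwiche and Marquis 2002). By Proposition 1, it suffices to answer EQ for a hypothesis $H$ in time polynomial in $n$, $|\Sigma|$ and $|H|$.

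Two OBDD[∧<sub>∞</sub>] diagrams over the target order can be compared through their canonical forms. If they differ, we find a distinguishing assignment by fixing the variables one at a time while keeping the diagrams inequivalent.

Replace every unsatisfiable vertex of $\Sigma$ by $\bot$ and discard unreachable vertices. For each vertex $u\ne\bot$, choose a path from the root to $u$. Define an assignment $\alpha_u$ to all variables not occurring below $u$ as follows. Follow the decisions on the path, satisfy every off-path child of each ∧-vertex on the path, and set the remaining variables to $0$. These requirements concern disjoint variables, and $\Sigma|_{\alpha_u}\equiv u$.

Let $G_u$ be the canonical diagram of $H|_{\alpha_u}$, and let $G_\bot=\bot$. We verify $G_u\equiv u$ from the leaves upward.

- For $u=\top$, compare $G_u$ with $\top$.
- For $u=\langle x,lo,hi\rangle$, compare $G_u|_{x=0}$ with $G_{lo}$, and $G_u|_{x=1}$ with $G_{hi}$.
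- For an ∧-vertex, compare $G_u$ with the conjunction of its children's diagrams, whose variables are disjoint.

At the first failure we obtain an assignment on which $G_u$ and $u$ differ. Together with $\alpha_u$, it is a counterexample. If there is no failure, the diagram at the root represents $\Sigma$, and we compare it with $H$. Each $G_u$ comes from a single conditioning of $H$, so all sizes remain polynomial. ∎

In particular, an ROBDD[∧<sub>î</sub>] can be moved to any other order and any other level in time polynomial in the input and output.

## 5 Learning with Membership Queries

### 5.1 Arbitrary Distributions

Assume that there is a family of pseudorandom functions $\{0,1\}^\kappa\to\{0,1\}$ in NC¹. Such a family exists, for example, under the decisional Diffie–Hellman assumption (Naor and Reingold 2004).

**Proposition 4.** *Under this assumption, for every $i\ge1$, no randomized polytime algorithm exactly learns ROBDD[∧<sub>î</sub>] from MQ, IM and EQ queries, even over a known order and with circuits as hypotheses. Nor is the language PAC learnable in polytime with MQ under arbitrary distributions.*

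*Proof.* By Barrington (1989), each member $F$ of the family has an oblivious branching program of width five and polynomial length. After padding, it reads $z_1,\dots,z_\kappa$ cyclically $r$ times, where $r\ge2$ is a fixed polynomial in $\kappa$. Replace the $k$th reading of $z_j$ by a fresh variable $x_{k,j}$. This gives an OBDD $A(x)$.

Append variables $y_{j,s}$, for $j\in[\kappa]$ and $s\in[r\kappa]$, to the end of the order. Choose independent uniform indices $\pi(j,s)\in[r]$, and put
$$f=A(x)\wedge\bigwedge_{j,s}\bigl(y_{j,s}\leftrightarrow x_{\pi(j,s),j}\bigr).$$
On each edge that sets $x_{k,j}=b$, conjoin the literals $y_{j,s}=b$ with $\pi(j,s)=k$. This gives an OBDD[∧₁] of polynomial size for $f$. By DECOMPOSE, its ROBDD[∧<sub>î</sub>] has polynomial size for every $i\ge1$.

The *encoding* $e(z)$ sets every $x_{k,j}$ and every $y_{j,s}$ to $z_j$, so $f(e(z))=F(z)$. Fix an assignment that is not an encoding. If, for every $j$, its values $x_{1,j},\dots,x_{r,j}$ are equal, then $f$ rejects it. Otherwise, $f$ accepts it with probability at most $(1-1/r)^{r\kappa}\le e^{-\kappa}$ over $\pi$.

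Suppose that a learner succeeds with probability at least $2/3$ within $\tau=\mathrm{poly}(\kappa)$ steps. Given an oracle $O$, run it for $\tau$ steps as follows.

- Answer MQ with $O(z)$ on $e(z)$, and with $0$ elsewhere.
- Treat IM on a complete assignment as MQ. Answer every other IM with "no". Such a term has a completion that is not an encoding, since no two encodings are adjacent.
- For EQ, and for the final output, test the hypothesis on $\kappa$ fresh random encodings against $O$. Accept if all tests pass. Otherwise return a failed test as the counterexample.

Reject if the run ends without acceptance. This simulation does not use $\pi$. If $O=F$, all its replies are therefore correct for $f$ with probability at least $1-\tau e^{-\kappa}$, and we accept with probability at least $2/3-o(1)$. If $O$ is a random function, the test points are new and some test fails each time, except with total probability $\mathrm{poly}(\kappa)2^{-\kappa}$. This contradicts pseudorandomness.

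For a PAC learner, supply examples $(e(z),O(z))$ with $z$ uniform, request error $1/10$, and accept if its output passes three quarters of $\kappa$ fresh tests. The same argument applies. ∎

### 5.2 Product Distributions

**Proposition 5.** *Let $D$ be a known product distribution with rational biases in $(0,1)$. Given the variable order, an upper bound on $N$ for some $i$, and $\varepsilon,\delta>0$, a randomized algorithm using only MQ outputs a circuit $h$ such that $\Pr_D[h\ne f]\le\varepsilon$ with probability at least $1-\delta$. Its time is polynomial in $n$, the bound, $1/\varepsilon$, $\log(1/\delta)$ and the description length of $D$.*

We need a way to learn a small automaton using only queries that are nearly uniform.

**Observation 5.** *Let $t$ be a function on $[M]^d$ that has at most $W$ distinct subfunctions after prefixes of each length. For any $m$, using $\mathrm{poly}(d,M,m)$ nonadaptive queries, one can construct an efficiently evaluable $\hat t$ whose expected error on uniform inputs is at most $2dW/m$. Each query is uniformly distributed apart from at most one fixed coordinate.*

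*Proof.* The case $d=0$ takes one query. Otherwise, for each $k\in[d]$, independently draw a list $R_k$ of $m$ uniform strings in $[M]^k$ and a list $V_k$ of $m$ uniform strings in $[M]^{d-k}$. Let $R_0$ consist of the empty string. The *row* of $z\in[M]^k$ is $(t(zv))_{v\in V_k}$. Query the rows of all strings in $R_k$, and of all $zc$ with $z\in R_{k-1}$ and $c\in[M]$.

On input $u$, start with the empty string $z_0$. Let $z_k$ be the first member of $R_k$ with the same row as $z_{k-1}u_k$. Output $t(z_d)$, or a default value if some $z_k$ does not exist.

For the analysis, let $u$ be uniform and extend each $R_k$ to an infinite independent list. Fix the lists $V_k$. The rows partition $[M]^k$ into at most $W$ cells, and $z_k$ is uniform in the cell of $z_{k-1}u_k$. By induction, $z_{k-1}u_k$ is uniform and independent of $R_k$. If the cells have probabilities $\pi_c$, the first $m$ members of $R_k$ miss its cell with probability
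$$\sum_c\pi_c(1-\pi_c)^m\le W/m.$$

Next, if $t(z_{k-1}u_ku_{>k})\ne t(z_ku_{>k})$, then the suffix $u_{>k}$ strictly refines the partition made by $V_k$. Among any $m+1$ suffixes, fewer than $W$ strictly refine the partition made by all the others. By symmetry, this event has probability at most $W/(m+1)$.

If none of these $2d$ events occurs, then $\hat t(u)=t(z_d)=t(u)$. ∎

*Proof of Proposition 5.* Write $N$ for the given bound, and let $\mu(a)=\Pr_D[f_a=1]$. It suffices to achieve expected error at most $\varepsilon$ whenever $\mu(\lambda)\ge\varepsilon$. For we can then run that procedure $O(\log(1/\delta))$ times with $\varepsilon/8$, add the constant $0$ as a candidate, and select the best candidate on a fresh sample.

**A sampler with small automata.** Let $P$ be $D$ conditioned on $f=1$. For a live prefix $a$ of length $j-1$, put $p(a)=P(x_j=1\mid a)$. Since $D$ is a product distribution, $p(a)$ depends only on $j$ and on the factor of $f_a$ containing $x_j$, taken to be $\top$ if there is none.

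Let $M=\lceil8n/\varepsilon\rceil$. Draw independent uniform offsets $\theta_1,\dots,\theta_n\in[0,1)$, generating their digits on demand. A *seed* $u\in[M]^n$ produces $w=\rho(u)$ one bit at a time:
$$t_j(u_{<j})=\lfloor Mp(w_{<j})+\theta_j\rfloor,\qquad w_j=1\iff u_j\le t_j(u_{<j}).$$
Probabilities $0$ and $1$ are preserved by the rounding, so $\rho(u)$ is always a model of $f$. For fixed offsets, let $Q$ be its distribution when $u$ is uniform. Each conditional probability is changed by at most $1/M$, so $Q$ is within total variation distance $n/M$ of $P$. Averaged over the offsets, $Q$ equals $P$ exactly, because the roundings are independent and unbiased.

For fixed offsets, $t_j$ is computed by a layered automaton with at most $N+1$ states per layer. Its state after $k<j$ seed symbols is the factor $g$ of $f_{w_{\le k}}$ containing $x_j$, or $\top$. If $x_{k+1}\notin Vars(g)$, the state does not change. Otherwise $g$ is also the factor containing $x_{k+1}$. It then determines the next threshold, so $g$ and $u_{k+1}$ determine $w_{k+1}$ and the next state. The final state determines $t_j$.

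Apply Observation 5 to each $t_j$, with $m=\lceil32n^2(N+1)/\varepsilon\rceil$ and default value $0$. Call a seed *bad* if $\hat t_j(u_{<j})\ne t_j(u_{<j})$ for some $j$. If all evaluations of the $t_j$ are answered correctly, the fraction $\beta$ of bad seeds satisfies
$$\mathbb E\beta\le2n^2(N+1)/m\le\varepsilon/16. \tag{5}$$

**Evaluating the thresholds.** Let $S$ be the total number of evaluations requested, which is polynomial. Put
$$\xi=\frac{\varepsilon}{16n(N+1)},\qquad \eta=\frac{\varepsilon^2}{8nMS}.$$
To evaluate a threshold, we generate $w$ bit by bit. At each prefix $a$ we estimate $p(a)$ by drawing completions from $D$ and keeping those that MQ accepts. Three things can go wrong.

1. Some $Mp(a)+\theta_j$ lies within $\xi$ of an integer. There are at most $N+1$ values of $p(a)$ for each $j$, so this has probability at most $2\xi n(N+1)=\varepsilon/8$.
2. A requested seed reaches a prefix with $\mu(a)<\eta$. Since $P(a)=D(a)\mu(a)/\mu(\lambda)$, this has probability at most $n\eta/\varepsilon$ for a uniform seed and random offsets. Fixing one coordinate multiplies the probability by at most $M$. The total over all requests is at most $\varepsilon/8$.
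3. At a prefix with $\mu(a)\ge\eta$, the estimate errs by more than $\xi/M$. By Chernoff bounds, polynomially many draws make the total probability of this at most $\varepsilon/8$.

Outside these events, every threshold is recovered exactly. So our run agrees with a run using exact evaluations except with probability less than $\varepsilon/2$.

**From the sampler to a classifier.** On input $w$, construct a seed as follows. For $j=1,\dots,n$, let $I_j=\{1,\dots,\hat t_j(u_{<j})\}$ if $w_j=1$, and let $I_j$ be the complement of this set in $[M]$ otherwise. Reject if $I_j$ is empty, and otherwise choose $u_j$ uniformly from $I_j$. At the end, accept iff
$$\prod_j\frac{|I_j|}{M}\ge\frac{D(w)}2.$$

Consider false positives for $w\sim D$. A completed seed determines $w$, and it occurs with probability $D(w)/\prod_j|I_j|$. If the run accepts, this probability is at most $2M^{-n}$. If the seed is not bad, then $w=\rho(u)$ is a model. Hence false positives have probability at most $2\beta$.

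Now consider false negatives. Models with $Q(w)<P(w)/2$ have $P$-measure at most $2n/M$. Their $D$-measure is no larger, since $D(w)\le P(w)$ on models. Every other model satisfies $Q(w)\ge D(w)/2$. With the true thresholds, the classifier would draw a uniform seed from $\rho^{-1}(w)$, compute the product $Q(w)$, and accept. The actual classifier behaves identically unless that seed is bad. These models therefore contribute at most
$$\sum_w2Q(w)\Pr[u\text{ is bad}\mid\rho(u)=w]\le2\beta.$$

The error is thus at most $4\beta+2n/M$, whose expectation is at most $\varepsilon/2$ by (5). Adding the probability of an incorrect evaluation gives expected error at most $\varepsilon$. Finally, drawing in advance one uniform element of $[s]$ for each $j\le n$ and $s\le M$ fixes the classifier's random choices. This gives a deterministic circuit with the same expected error. ∎

## 6 Related Work

Four lines of work are closest to these results.

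First, Gavaldà and Guijarro (1995) adapted the algorithm of Angluin (1987) to OBDDs, and Capelli et al. (2026, Proposition 10) extended query learning to tree decision diagrams (TDDs). Algorithm 1 inherits the use of representatives and refinement. In those languages a vertex corresponds to an entire subfunction, and the way the variables are split is supplied in advance. Here the splits must be discovered separately on different branches. The class is not covered by the earlier ones: conjunction vertices can give exponential savings over OBDDs (Calì and Razgon 2025), whereas OBDDs simulate TDDs quasi-polynomially (Berkholz, Micun and Razgon 2026). Our exact learner uses a stronger query, and Proposition 4 explains why. Entailment queries were used for Horn theories by Frazier and Pitt (1993), and the link between prime implicates and decomposition appears in Lai, Liu and Yin (2014).

Second, reordering in time polynomial in the input and output is known for OBDDs (Savický and Wegener 1997) and for TDDs (Berkholz, Micun and Razgon 2026). The latter method also accepts other input languages, provided that restrictions of the input can be tested for equivalence. We know of no deterministic polytime test of this kind for decision-DNNF, and Proposition 3 does not need one. Its comparison step extends the equivalence test between a free and an ordered BDD of Fortune, Hopcroft and Schmidt (1978).

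Third, Proposition 4 combines the replication of inputs used by Pitt and Warmuth (1990) with the idea of Angluin and Kharitonov (1995) that authentication can neutralize membership queries. In our construction, implied literals provide the authentication.

Last, Gopalan, Klivans and Meka (2012) learn functions with small prefix covers under product distributions by comparing prefixes on random suffixes. Observation 5 is a nonadaptive variant of their method. We apply it to the thresholds of a sampler, because the target itself need not have a small automaton. Treating one variable at a time, conditionally on its predecessors, is also the principle of the conjunctive representation of McMillan (1996).

## 7 Conclusions

Over a known order, every level of the ROBDD[∧<sub>î</sub>] hierarchy is exactly learnable from clausal entailment and equivalence queries, and approximately learnable from membership queries under product distributions. If NC¹ contains pseudorandom functions, membership and equivalence queries suffice in general only at level zero. Exact learning also yields output-polynomial compilation from decision-DNNF.

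We have not optimized the polynomial bounds or implemented the algorithms. It remains open whether the learner for product distributions can be made to output an ROBDD[∧<sub>î</sub>], and whether clausal entailment and implicant queries together extend Proposition 1 to diagrams with both conjunctive and disjunctive decomposition.
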